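\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ek}{\mathbb{E}_k}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fk}{\mathcal{F}_k}
\newcommand{\gK}{g_{\mathrm K}}
\newcommand{\gU}{g_{\mathrm U}}
\newcommand{\ghK}{\widehat g_{\mathrm K}}
\newcommand{\bt}{\tilde\beta}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\nT}[1]{\|#1\|_T^2}
\newcommand{\piso}{\textsc{Piso}}

\title{A Short Convergence Proof for Partially Informed\\ Stochastic Optimization via a Single Tracking Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

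\begin{document}
\maketitle

\begin{abstract}
The PISO method of Chayti, Mirrokni and Jaggi minimizes a smooth nonconvex function when one part of
the gradient can be sampled and the rest is seen only through function values. Its main convergence
theorem was proved with two tracking lemmas, a third lemma for the search direction, and a weighted
Lyapunov function. We replace these by one lemma, whose proof subtracts two expanded squares. The
motion of the tracked target is charged to the following iteration, where it is already known and
acts as a bias, so one inequality absorbs drift and bias together. We obtain the theorem under the
original assumptions and step-size condition, for every mixing weight, with every constant equal or
smaller. The two bias vectors of the original bound merge into one, and a one-line estimate controls
it for all probe distributions on the whole admissible range of the momentum.
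\end{abstract}

\section{Introduction}

Consider minimizing $F:\R^d\to\R$ when
\begin{equation}\label{eq:split}
\nabla F=\gK+\gU ,
\end{equation}
with unbiased samples available for $\gK$ and noisy values of $F$ as the only other information. In
performative prediction \citep{perdomo2020}, for example, $\gU$ accounts for the reaction of the data
to the decision. The \piso\ method of \citet{chayti2026} keeps two running states, one for the known
component and one for the remainder, and steps along their sum. Their main theorem (Theorem~2 there)
bounds the average squared gradient norm. Their complexity results, including the rates
$\mathcal O(d^2\varepsilon^{-6})$ and $\mathcal O(d^2\varepsilon^{-5})$, follow from it by choosing
parameters.

\paragraph{Prior approaches and this work.} The only earlier proof we know is the original one. It
derives a one-step contraction for the error of each state. The target of a state moves by an amount
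correlated with the current noise, so this drift is split off by Young's inequality, which uses up
part of the contraction and inflates every other term. Two bias terms use up further parts. A
separate lemma bounds the error of the search direction, and a Lyapunov function with two weights
combines the estimates.

The theorem needs only the \emph{sum} of the squared errors, and we bound that sum directly. The
distance from a state to its \emph{previous} target can be expanded in two ways. One expansion
contains the noise and no drift, and the other contains the drift and no noise. Subtracting them
gives a telescoping inequality in which drift and noise are never multiplied together.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.2em,itemsep=1pt]
\item We write both states as instances of one recursion and bound its cumulative error, with no
independence or mean-zero assumption on its input (\S\ref{sec:method}).
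\item We deduce the main theorem of \citet{chayti2026} at full strength, with smaller noise and bias
constants (\S\ref{sec:theory}). The proof consists of the identities of \S\ref{sec:method} and
Appendices~\ref{app:tracking}--\ref{app:main}, and invokes no result of that paper.
\item We replace the two arguments used there to control the second bias vector by one application
of Cauchy--Schwarz, which needs no extra condition on the momentum (\S\ref{sec:bias}).
\end{itemize}

\section{From two error recursions to one tracker}\label{sec:method}

\paragraph{Setting and notation.} Algorithm~\ref{alg:piso} is the method of \citet{chayti2026},
written in terms of $\beta=1-\rho$ and $\beta_K=1-\rho_K$, where $\rho,\rho_K$ are their momenta. The
point $x_0$ and the radii $\mu_k$ are given. The warm start $h_0$ is a draw of the known-component
oracle with $\E\|h_0-\gK(x_0)\|^2\le\sigma_K^2/n_K$. The $\sigma$-field $\Fk$ contains everything
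drawn before iteration $k$, including $h_0$, and $\Ek:=\E[\,\cdot\mid\Fk]$. The difference quotient is
written as
\[
D_k=\inner{\nabla F(x_k)}{u_k}+b_k+\xi_k ,
\]
where the bias $b_k$ is determined by $(x_k,u_k,\mu_k)$ and $\xi_k$ is the evaluation noise. For a
sequence $X=(X_k)$ of random vectors we put
\[
\nT{X}:=\sum_{k=0}^{T-1}\E\|X_k\|^2 .
\]

\begin{algorithm}[t]
\caption{\piso\ with mixing weight $\lambda$ \citep{chayti2026}}\label{alg:piso}
\begin{algorithmic}[1]
\Require $x_0$, $m_0=0$, $h_0=\ghK(x_0)$, $\gamma,\eta>0$, $\beta,\beta_K\in(0,1]$, $\lambda\in[0,1]$
\For{$k=0,\dots,T-1$}
\State Sample $\ghK(x_k)$ and a probe--score pair $(u_k,s_k)\in\R^d\times\R^d$
\State $D_k\gets[\widehat F(x_k+\mu_ku_k)-\widehat F(x_k-\mu_ku_k)]/(2\mu_k)$
\Comment{$\widehat F$ is a noisy value of $F$}
\State $R_k\gets m_k+\big(D_k-\inner{\gamma\ghK(x_k)+m_k}{u_k}\big)s_k$
\State $m_{k+1}\gets m_k+\beta(R_k-m_k)$,\quad $h_{k+1}\gets h_k+\beta_K(\ghK(x_k)-h_k)$
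\State $G_k\gets\gamma h_{k+1}+\lambda R_k+(1-\lambda)m_{k+1}$,\quad $x_{k+1}\gets x_k-\eta G_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{The two states.} The state $\gamma h_k$ follows $\gamma\gK(x_k)$, and $m_k$ follows the
residual $v_k:=\nabla F(x_k)-\gamma\gK(x_k)$. Their errors, and the error of the known-component
sample, are
\[
E_k:=m_k-v_k,\qquad \zeta_k:=\gamma\big(h_k-\gK(x_k)\big),\qquad
\delta_k:=\gamma\big(\ghK(x_k)-\gK(x_k)\big).
\]
Let $P_k:=s_ku_k^\top$ and $\bt:=\lambda+(1-\lambda)\beta$. We collect all oracle errors in line~4
into one vector,
\[
w_k:=\big(b_k+\xi_k-\inner{\delta_k}{u_k}\big)s_k ,
\]
so that this line reads $R_k-m_k=-P_kE_k+w_k$. Since
$\lambda R_k+(1-\lambda)m_{k+1}=m_k+\bt(R_k-m_k)$, lines 5 and 6 become
\begin{align}
m_{k+1}-v_k&=(I-\beta P_k)E_k+\beta w_k,\label{eq:m}\\
\gamma h_{k+1}-\gamma\gK(x_k)&=(1-\beta_K)\zeta_k+\beta_K\delta_k,\label{eq:h}\\
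\Delta_k:=G_k-\nabla F(x_k)&=(I-\bt P_k)E_k+\bt w_k+\big[(1-\beta_K)\zeta_k+\beta_K\delta_k\big].
\label{eq:G}
\end{align}

\paragraph{One tracker.} Equations \eqref{eq:m} and \eqref{eq:h} have the same form: the new state
minus the old target is a linear image of the old error plus an input. The following lemma, proved in
Appendix~\ref{app:tracking}, covers both.

\begin{lemma}[Drift acts as bias]\label{lem:track}
Let $0<a\le1$. Let a state $y_k$ and a target $p_k$ be $\Fk$-measurable, with error $e_k:=y_k-p_k$ and
drift $\dot p_k:=p_{k+1}-p_k$. Suppose that
\[
y_{k+1}-p_k=A_ke_k+a\,\omega_k\qquad(0\le k<T),
\]
where all the vectors are square integrable and the random matrices $A_k$ satisfy
$\Ek[A_k^\top A_k]\preceq(1-a)I$. Then, with $q_k:=\Ek[A_k^\top\omega_k]$,
\begin{equation}\label{eq:track}
\nT{e}\;\le\;\frac2a\,\E\|e_0\|^2+2a\nT{\omega}+8\nT{q}+\frac8{a^2}\nT{\dot p}.
\end{equation}
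\end{lemma}

The size of the input is damped by $a$, and only the conditional mean $q_k$ enters undamped. The
drift may depend on the input in any way.

\section{Convergence}\label{sec:theory}

The assumptions are those of \citet{chayti2026}, without the higher probe moments, which are not
needed here.

\begin{assumption}[Smoothness]\label{as:smooth}
The maps $\nabla F$ and $\gK$ are Lipschitz with constants $L$ and $L_K$, and $F\ge F^\star$. Put
$\Delta_F:=F(x_0)-F^\star$, and let $L_v$ satisfy $\Ek\|v_{k+1}-v_k\|^2\le L_v^2\eta^2\,\Ek\|G_k\|^2$
for all $k$.
\end{assumption}

\begin{assumption}[Oracles]\label{as:oracles}
$\Ek\delta_k=0$ and $\Ek\|\delta_k\|^2\le\gamma^2\sigma_{K,k}^2$. The evaluation noise obeys
$\E[\xi_k\mid\Fk,u_k,s_k,\delta_k]=0$ and $\E[\xi_k^2\mid\Fk,u_k,s_k]\le\sigma_{D,k}^2$.
\end{assumption}

\begin{assumption}[Probe distribution]\label{as:dir}
Given $\Fk$, the pair $(u_k,s_k)$ is independent of $\delta_k$. Moreover (D1) $\Ek P_k=I$;
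(D2) $\Ek\|P_kz\|^2\le c_d\|z\|^2$ for all $\Fk$-measurable $z$; (D3) $\Ek\|s_k\|^2\le\varsigma^2$.
\end{assumption}

Expanding the product and using (D1)--(D2) gives, for every real $t$,
\begin{equation}\label{eq:theta}
\Ek\big[(I-tP_k)^\top(I-tP_k)\big]\preceq\theta(t)I,\qquad \theta(t):=1-2t+c_dt^2 .
\end{equation}
The bound involves the bias quantities
\[
\bar b_k:=\Ek[b_ks_k],\qquad \bar B_k:=\Ek\big[b_k\|s_k\|^2u_k\big],\qquad
\Sigma_{b,k}^2:=\Ek\big[b_k^2\|s_k\|^2\big],
\]
and the total noise level $N_k:=c_d\gamma^2\sigma_{K,k}^2+\varsigma^2\sigma_{D,k}^2+\Sigma_{b,k}^2$.

\begin{theorem}[Main]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:dir} hold and put $\theta:=\theta(\bt)$. If $\beta\le1/c_d$
and
\begin{equation}\label{eq:step}
\eta\le\min\Big\{\frac1{2L},\ \frac{\beta}{11\sqrt\theta\,L_v},\ \frac{\beta_K}{9\gamma L_K}\Big\},
\end{equation}
then for every $T\ge1$ Algorithm~\ref{alg:piso} satisfies
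\begin{equation}\label{eq:main}
\frac1T\sum_{k<T}\E\|\nabla F(x_k)\|^2\le\frac{2\Delta_F}{\eta T}+\frac{6\theta\|v_0\|^2}{\beta T}
+\frac{6\gamma^2\sigma_K^2}{n_K\beta_KT}+\frac1T\sum_{k<T}\E\,\Gamma_k,
\end{equation}
where
\begin{equation}\label{eq:Gamma}
\Gamma_k:=(3\beta_K^2+6\beta_K)\gamma^2\sigma_{K,k}^2+(3\bt^2+6\theta\beta)N_k
+24\theta\|\bar b_k-\beta\bar B_k\|^2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. After regrouping, the theorem of \citet{chayti2026} is the
same statement with $\Gamma_k$ replaced by
\begin{equation}\label{eq:original}
(3\beta_K^2+9\beta_K)\gamma^2\sigma_{K,k}^2+\big(3\bt^2+\tfrac{15}2\theta\beta\big)N_k
+60\theta\big(\|\bar b_k\|^2+\beta^2\|\bar B_k\|^2\big),
\end{equation}
the expectation of these possibly random terms being implicit there. Since
$24\|\bar b_k-\beta\bar B_k\|^2\le48(\|\bar b_k\|^2+\beta^2\|\bar B_k\|^2)$, each term of
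\eqref{eq:Gamma} is at most the matching term of \eqref{eq:original}. Theorem~\ref{thm:main} therefore
implies theirs. Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
& \citet{chayti2026} & This work\\
\midrule
Tracking errors & two lemmas, separate proofs & one lemma, used twice\\
Cross terms absorbed by contraction & four, with parameters $\frac{\beta_K}2,\frac\beta8,\frac\beta8,\frac\beta4$ & one\\
Oracle error split into its parts & for the state and for the direction & once\\
Direction error & a third lemma & one line\\
Assembly & Lyapunov function with two weights & substitution\\
\bottomrule
\end{tabular}
\caption{Where the proofs differ. Both use the error identities, the contraction factor
\eqref{eq:theta} and the standard descent inequality.}
\label{tab:comparison}
\end{table}

\subsection{The bias term}\label{sec:bias}

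To obtain rates, \citet{chayti2026} control $\bar B_k$ in two ways. One is specific to Gaussian and
sphere probes and assumes $\beta\le1/(3d)$. The other applies to any family, but assumes
$\beta=\mathcal O(d^{-2})$ for the standard ones. Up to numerical constants, the following estimate
replaces both (Appendix~\ref{app:bias}).

\begin{corollary}[Removing the second bias vector]\label{cor:bias}
Under the hypotheses of Theorem~\ref{thm:main}, the last term of \eqref{eq:Gamma} is at most
$48\theta\big(\|\bar b_k\|^2+\beta\Sigma_{b,k}^2\big)$. In particular, for $\lambda=0$,
\[
\Gamma_k\le9(\beta_K+\beta c_d)\gamma^2\sigma_{K,k}^2+9\beta\varsigma^2\sigma_{D,k}^2
+57\beta\Sigma_{b,k}^2+48\|\bar b_k\|^2 .
\]
\end{corollary}

\section{Related work}\label{sec:related}

\paragraph{Residual tracking and sketching.} The algorithm, the theorem and the assumptions are due
to \citet{chayti2026}. So are the identities \eqref{eq:m}--\eqref{eq:G}, in a different grouping, the
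factor \eqref{eq:theta}, and the cross-term computation that produces $\bar b_k$ and $\bar B_k$. We
rederive what we use. The centred observation $R_k$ has the form of the SEGA estimator of
\citet{hanzely2018}. That a small step damps noise but not mean bias is familiar from biased SGD
\citep{ajalloeian2020}.

\paragraph{Moving-average estimators.} The closest earlier technique is that of \citet{guo2021}, who
sum the error recursion of a moving average and substitute it into a descent inequality; see also
\citet{li2021} for that inequality. We follow their plan. Their recursion comes from
\citet[Lemma~2]{wang2017} and already measures the state against the previous target. It assumes
unbiased observations and leaves their variance on the right-hand side. It therefore does not apply
directly to $R_k$, which is biased and whose variance includes a term of order $c_d\|E_k\|^2$.

\paragraph{Tracking a moving target.} Telescoping the distance to a moving comparator goes back at
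least to the dynamic regret bound of \citet{zinkevich2003}, and balancing errors before and after an
update underlies the energy method for adaptive filters \citep{yousef2001}. Lemma~\ref{lem:track}
adapts these ideas. \citet{cutler2023} separate initialization, noise and drift for stochastic
gradient tracking. \citet{khodadadian2026} proves a cumulative bound of the same shape as
\eqref{eq:track} for deterministic matrices and targets and mean-zero noise. Here the matrices are
random, the input is biased, and the target reacts to the noise.

\section{Conclusion}

The convergence theorem for \piso\ follows from the descent inequality and one tracking lemma applied
to each state. Charging the drift to the next iteration merges it with the bias and removes the need
to divide the contraction among several terms. The constants improve, while the orders in $d$ and
$\varepsilon$ are those of the original analysis. Like that analysis, ours requires a smooth objective
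and conditionally unbiased sketches, so it does not cover probes that cycle through an orthonormal
frame.

\subsection*{AI use statement}
This paper, including its proofs, was written by a large language model.

\appendix

\section{The tracking lemma}\label{app:tracking}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Set $p_{-1}:=p_0$, so that $\dot p_{-1}=0$, and let $V_k:=\E\|y_k-p_{k-1}\|^2$. Square the two
identities $y_{k+1}-p_k=A_ke_k+a\omega_k$ and $y_k-p_{k-1}=e_k+\dot p_{k-1}$. As $e_k$ is
$\Fk$-measurable,
\begin{align*}
V_{k+1}&\le\E\big[(1-a)\|e_k\|^2+2a\inner{e_k}{q_k}+a^2\|\omega_k\|^2\big],\\
V_k&\ge\E\big[\|e_k\|^2+2\inner{e_k}{\dot p_{k-1}}\big].
\end{align*}
Subtract and divide by $a$. Bias and drift combine into $r_k:=q_k-\dot p_{k-1}/a$, and
\[
\frac{V_{k+1}-V_k}{a}\le\E\big[-\|e_k\|^2+2\inner{e_k}{r_k}+a\|\omega_k\|^2\big]
\le\E\big[-\tfrac12\|e_k\|^2+2\|r_k\|^2+a\|\omega_k\|^2\big].
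\]
Sum over $k<T$ and use $V_0=\E\|e_0\|^2$, $V_T\ge0$ and $\nT{r}\le2\nT{q}+2\nT{\dot p}/a^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We may assume that the right-hand side of \eqref{eq:main} is finite.

\emph{Step 1: the oracle error.} Condition on $(\Fk,u_k,s_k)$. Then $b_k$ is fixed, while $\xi_k$ and
$\inner{\delta_k}{u_k}$ have mean zero and are uncorrelated, by
Assumptions~\ref{as:oracles}--\ref{as:dir}. Hence
\begin{align}
\Ek\|w_k\|^2&=\Sigma_{b,k}^2+\Ek\big[\xi_k^2\|s_k\|^2\big]+\Ek\|P_k\delta_k\|^2\le N_k,\label{eq:w}\\
q_k:=\Ek\big[(I-\beta P_k)^\top w_k\big]&=\Ek\big[(I-\beta u_ks_k^\top)\,b_ks_k\big]
=\bar b_k-\beta\bar B_k .\label{eq:q}
\end{align}
In \eqref{eq:w}, (D2) applies to $\delta_k$ because it is conditionally independent of the probe. In
particular $w_k$, like $\delta_k$, is square integrable. So are $G_k$, $x_k$, $m_k$ and $h_k$, by
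induction from \eqref{eq:m}--\eqref{eq:G}, \eqref{eq:theta} and the Lipschitz continuity of
$\nabla F$ and $\gK$.

\emph{Step 2: the two states.} Since $\beta\le1/c_d$ gives $\theta(\beta)\le1-\beta$,
Lemma~\ref{lem:track} applies to \eqref{eq:m} with $(A_k,a,\omega_k)=(I-\beta P_k,\beta,w_k)$. It
applies to \eqref{eq:h} with $(A_k,a,\omega_k)=((1-\beta_K)I,\beta_K,\delta_k)$, and there
$\Ek[A_k^\top\omega_k]=0$. By Assumption~\ref{as:smooth}, $\nT{\dot p}$ is at most
$L_v^2\eta^2\nT{G}$ in the first case and $\gamma^2L_K^2\eta^2\nT{G}$ in the second. With $E_0=-v_0$
and \eqref{eq:step}, we get
\begin{align}
\theta\nT{E}&\le\frac{2\theta\|v_0\|^2}{\beta}+2\theta\beta\nT{w}+8\theta\nT{q}+\frac8{121}\nT{G},
\label{eq:E}\\
\nT{\zeta}&\le\frac{2\,\E\|\zeta_0\|^2}{\beta_K}+2\beta_K\nT{\delta}+\frac8{81}\nT{G}.\label{eq:zeta}
\end{align}

\emph{Step 3: descent.} Smoothness and $L\eta\le\frac12$ give
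\[
\frac2\eta\big(F(x_k)-F(x_{k+1})\big)\ge2\inner{\nabla F(x_k)}{G_k}-\tfrac12\|G_k\|^2
=\|\nabla F(x_k)\|^2+\tfrac12\|G_k\|^2-\|\Delta_k\|^2 .
\]
Bound $\|\Delta_k\|^2$ by three times the sum of the squares of the three terms in \eqref{eq:G}. Sum
over $k<T$ and take expectations, using \eqref{eq:theta} for the first term and $\Ek\delta_k=0$ for
the bracket:
\begin{equation}\label{eq:descent}
\nT{\nabla F(x)}+\tfrac12\nT{G}\le\frac{2\Delta_F}{\eta}
+3\Big(\theta\nT{E}+\bt^2\nT{w}+(1-\beta_K)^2\nT{\zeta}+\beta_K^2\nT{\delta}\Big).
\end{equation}
Use $(1-\beta_K)^2\le1$ and insert \eqref{eq:E} and \eqref{eq:zeta}. The terms in $\nT{G}$ can be
dropped, because $\frac{24}{121}+\frac{24}{81}<\frac15+\frac3{10}=\frac12$. What remains is
\begin{align*}
\nT{\nabla F(x)}\le{}&\frac{2\Delta_F}{\eta}+\frac{6\theta\|v_0\|^2}{\beta}
+\frac{6\,\E\|\zeta_0\|^2}{\beta_K}\\
&+(3\beta_K^2+6\beta_K)\nT{\delta}+(3\bt^2+6\theta\beta)\nT{w}+24\theta\nT{q}.
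\end{align*}
Substitute \eqref{eq:w}, \eqref{eq:q}, $\Ek\|\delta_k\|^2\le\gamma^2\sigma_{K,k}^2$ and
$\E\|\zeta_0\|^2\le\gamma^2\sigma_K^2/n_K$, and divide by $T$.
\end{proof}

\begin{remark}[Reusing the warm start]
We took $h_0$ to be drawn before iteration $0$, following the filtration of \citet{chayti2026}. The
theorem also holds if $h_0$ is the sample of iteration $0$ itself and $\mathcal F_0$ is trivial. Then
$\zeta_0=\delta_0$, so \eqref{eq:h} and the bracket in \eqref{eq:G} are unchanged when
$(\zeta_0,\delta_0)$ is replaced there by $(0,\delta_0/\beta_K)$. Through \eqref{eq:zeta} and
\eqref{eq:descent}, this pair contributes
$\big(3+6(1-\beta_K)^2/\beta_K\big)\E\|\delta_0\|^2\le6\,\E\|\delta_0\|^2/\beta_K$, which the
warm-start term of \eqref{eq:main} covers.
\end{remark}

\section{The finite-difference bias}\label{app:bias}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
The vector $\bar B_k=\Ek[P_k^\top b_ks_k]$ is $\Fk$-measurable, so Cauchy--Schwarz and (D2) give
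\[
\|\bar B_k\|^2=\Ek\inner{b_ks_k}{P_k\bar B_k}\le\Sigma_{b,k}\sqrt{c_d}\,\|\bar B_k\| .
\]
Hence $\beta^2\|\bar B_k\|^2\le c_d\beta^2\Sigma_{b,k}^2\le\beta\Sigma_{b,k}^2$, which gives the first
claim. For $\lambda=0$ we have $\bt=\beta$ and $\theta\le1$, and the second claim follows from
$\beta^2\le\beta$ and $\beta_K^2\le\beta_K$.
\end{proof}

\end{document}
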